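# Limits of Bid Optimization with Short Phrases in Broad Match Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A broad match bid on a phrase applies to every query that contains the phrase. Even-Dar, Mansour, Mirrokni, Muthukrishnan and Nadav showed that profit can be maximized in polynomial time when bids may be placed on whole queries, and that the problem is hard when they may be placed only on keywords. We study the languages in between. Queries have at most $k$ words and every phrase of at most $j$ words is available, for constants $j<k$. We show that the difficulty is governed by $d=\binom kj$. As longer phrases are allowed, the unavoidable loss therefore becomes exponential in $k$ before it falls again.

Let $V^*$ and $C^*$ be the value and cost of an optimal bid. Profit $V^*-dC^*$ can be achieved in polynomial time, and the coefficient $d$ cannot be lowered. The ratio $V^*/C^*$ needed for a constant-factor approximation lies between $(d+2)/4$ and $d$. When all queries have the same price, it is $(1/4+o(1))d$ as $d$ grows. For a budget that must be met in expectation, the best approximation ratio is $\Theta(1/d)$, and it is $(4+o(1))/d$ for equal prices. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and use the recently announced proof of the Unique Games Conjecture.

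**Keywords:** Sponsored Search, Broad Match, Bidding Languages, Hardness of Approximation

## 1. Introduction

Search users type long and varied queries, while advertisers manage short lists of phrases. Search engines connect the two through *broad match*. A bid on *trail shoes* also enters the auctions for "waterproof trail shoes" and "how to wash trail shoes". The first query may be worth much more than its price, and the second may be worth nothing. The advertiser cannot always buy one without the other.

Even-Dar et al. [5] formalized this problem for two bidding languages. In the *query language* any query can carry a bid, and a minimum cut gives the optimal profit. In the *keyword language* only some short queries can carry a bid, and the profit is hard to approximate. If every query depends on at most two keywords, they obtain profit $\frac12V^*-2C^*$ or $\frac38V^*-C^*$, where $V^*$ and $C^*$ are the value and cost of an optimal bid. This gives a $1/6$-approximation when the *return* $V^*/C^*$ is at least 4. They note that some constant return suffices for any bounded overlap, and they leave open the approximability of the keyword language under a budget.

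We ask how far these guarantees can be improved, and what happens between the two languages. Suppose that queries have at most $k$ words and that the engine accepts bids on all phrases of at most $j$ words. Then $j=1$ is a keyword language and $j=k$ is the query language. One might expect the problem to become steadily easier as $j$ grows.

A $k$-word query contains $d=\binom kj$ phrases of length $j$, so a simple rounding loses a factor $d$. It is not evident that this loss is necessary. The $d$ phrases are built from only $k$ words, and a few of them determine all the others. Standard reductions need the freedom to choose the keywords of a query separately. We show that this rigidity does not help the advertiser.

Our results hold for all constants $1\le j<k$. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and use the Unique Games Theorem [18].

1. **Profit.** A linear program gives profit at least $V^*-dC^*$. No polynomial-time algorithm guarantees $V^*-\beta C^*$ for a constant $\beta<d$ (Theorems 4.1 and 4.4).

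2. **Return.** Any fixed return above $d$ permits a constant-factor approximation, and a return below $(d+2)/4$ does not. When all queries have the same price, a semidefinite program shows that the threshold is $(1/4+o(1))d$ as $d\to\infty$ (Theorems 4.3, 4.4 and 4.6).

3. **Budgets.** For a budget met in expectation, ratio $1/d$ is achievable, and no constant ratio above $4/(d+2)$ is. For equal prices, ratio $(4-o(1))/d$ is achievable. The lower bound also covers hard budgets and any number of budget-constrained campaigns (Theorems 5.1 and 5.2).

The lower bounds in items 2 and 3 are nontrivial for $k\ge3$. For example, take ten-word queries. A return of 11 is enough for a constant-factor approximation with single words, and also with nine-word phrases. With five-word phrases, a return of 63 is not enough. In these statements each language is compared with its own optimum.

For $j=1$, the lower bound in item 1 follows easily from the hardness of hypergraph vertex cover [14]. The main step is a reduction that simulates $d$ freely chosen keywords per query with only $k$ words. The closest work on this set system that we know is by Guruswami and Sandeep [9]. They study the different objective of covering $k$-sets with few $j$-subsets, and they point out the lack of hardness techniques there. The lower bounds they record are at most linear in $k$. Iyer and Bilmes [11] study submodular maximization under a submodular budget, which generalizes the question in [5]. Their lower bounds are in the value oracle model and do not apply to explicit bidding instances.

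Our tools have several sources. The reduction uses the dense model method of Green and Tao [8], with the minimax proof of Gowers [7] and Reingold et al. [19]. Conlon and Gowers [3] and Conlon, Fox and Zhao [2] developed that method for random sets and for hypergraphs. Hiding a disjunction by matching moments is an idea of Feldman et al. [6], and its analysis follows the invariance principle [16]. Comparing unions of events whose low-order intersections agree goes back to Linial and Nisan [15]. Our roundings adapt threshold rounding [10] and orthogonal separators [1].

## 2. Model

**The Advertiser.** We use the posted price model of [5]. There is a finite set $Q$ of queries, each a nonempty set of at most $k$ words. A query $q$ has a price per click $c(q)>0$, a value per click $v(q)\ge0$, and an expected number of clicks $n(q)\ge0$. Its *value* is $V(q)=v(q)n(q)$ and its *cost* is $C(q)=c(q)n(q)$.

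**The phrase language.** A *phrase* is a nonempty set of at most $j$ words. A bid $b$ assigns a nonnegative amount to each phrase. It wins $q$ if $b(s)\ge c(q)$ for some phrase $s\subseteq q$. Let $V(b)$ and $C(b)$ be the total value and cost of the queries won. The profit is $V(b)-C(b)$.

We write $V^*$ and $C^*$ for the value and cost of a bid of maximum profit. Our arguments do not depend on which such bid is chosen. An instance has *return at least* $\rho$ if $V^*\ge\rho C^*$. Throughout, $1\le j<k$ are constants, and

$$d=\binom kj,\qquad m=\lceil d/2\rceil,\qquad \Gamma=\frac{m(d+1-m)}{d}\ \ge\ \frac{d+2}{4}.$$

Let $M(q)$ be the set of longest phrases contained in $q$, so that $|M(q)|\le d$.

In our hard instances every query has price 1 and exactly $k$ words. Exact match bids on phrases would therefore change nothing. To meet the convention of [5] that keywords are themselves queries, one may add the phrases as queries with no clicks.

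**Budgets.** Given a budget $B$, a *strategy* is a random bid $b$ with $\mathbb E\,C(b)\le B$, as in [4]. Let $\mathrm{OPT}_B$ be the largest expected value of a strategy. A single bid that meets a hard budget is a strategy. So is any collection of the budget-constrained campaigns of [5] with total budget $B$: take the maximum of the bids that are active at a random moment.

**Hardness assumptions.** Algorithms may be randomized, and their guarantees are in expectation. We use two known results.

A *unique game* is a distribution on the edges $e=(u,v)$ of a bipartite graph, with a permutation $\psi_e$ of $[R]$ on each edge. A labeling $\ell$ satisfies $e$ if $\psi_e(\ell(v))=\ell(u)$. The value of the game is the largest probability of a satisfied edge.

**Fact 2.1** (conjectured in [13], proved in the preprint [18]). *For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $1-\zeta$ from those of value at most $\zeta$.*

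**Fact 2.2** ([14], given Fact 2.1; see also [12] for $d\ge4$). *For $d\ge2$, it is NP-hard to approximate the size of a minimum vertex cover of a $d$-uniform hypergraph within any constant factor below $d$.*

A reader who prefers not to rely on [18] may read our lower bounds as conditional on the Unique Games Conjecture.

## 3. From keywords to phrases

In this section we simulate unstructured instances in the phrase language. Let $\mathcal I$ be the family of the $d$ subsets of $[k]$ of size $j$.

A *partite instance* has keywords $(I,a)\in\mathcal I\times[A]$ and a set of *base queries* $\sigma\in[A]^{\mathcal I}$. Each base query has a value $V(\sigma)\ge0$ and a cost $C(\sigma)>0$. A set $U$ of keywords wins $\sigma$ if $(I,\sigma_I)\in U$ for some $I$.

**Algorithm Lift.** The input is a partite instance and an error $\eta\in(0,1)$.

1. Let $N=\lceil j(800dA^{d+1}/\eta)^2\rceil$ and $\omega=A^d/N^k$. The words are the elements of $[k]\times[N]$. Identify $x\in[N]^k$ with the set $\{(i,x_i):i\in[k]\}$. Its $j$-word phrases are the restrictions $x_I$ for $I\in\mathcal I$.
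2. Give each of these $dN^j$ phrases an independent uniform label $h(x_I)\in[A]$.
3. Whenever $\sigma=(h(x_I))_{I\in\mathcal I}$ is a base query, make $x$ a query, called a *copy* of $\sigma$. It has price 1, value per click $V(\sigma)/C(\sigma)$, and $\omega C(\sigma)$ clicks.

The running time is polynomial in the input size and $1/\eta$. Let $\pi(\sigma)$ be $\omega$ times the number of copies of $\sigma$. Let $\pi_b(\sigma)$ be $\omega$ times the number of copies won by $b$. Then

$$V(b)=\sum_\sigma\pi_b(\sigma)V(\sigma),\qquad C(b)=\sum_\sigma\pi_b(\sigma)C(\sigma).$$

A bid may depend on the words of a phrase as well as on its label. Part (c) below says that this achieves no more than randomization does.

**Lemma 3.1.** *With probability at least $0.99$, all of the following hold.*

*(a) $|\pi(\sigma)-1|\le\eta$ for every base query $\sigma$.*

*(b) For every keyword set $U$, some bid wins exactly the copies of the base queries that $U$ wins.*

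*(c) For every bid $b$, there is a random keyword set $U$ with $|\pi_b(\sigma)-\Pr[U\text{ wins }\sigma]|\le\eta$ for every base query $\sigma$.*

*Proof.* For (b), bid 1 on each phrase $x_I$ with $(I,h(x_I))\in U$. The other two parts take four steps.

*A norm that controls counts.* For functions on $[N]^I$, let $\langle f,g\rangle$ be the average of $fg$. Let $\mathcal F_I$ be the set of products $\prod_{i\in I}\phi_i$, where $\phi_i:[N]^I\to\{0,1\}$ does not depend on coordinate $i$. Then $|\mathcal F_I|\le2^{jN^{j-1}}$. Let $\mathcal K_I$ be the convex hull of $\mathcal F_I\cup-\mathcal F_I$, and put

$$\|f\|=\max_{\phi\in\mathcal K_I}\langle f,\phi\rangle.$$

Products with $[0,1]$-valued factors $\phi_i$ also lie in $\mathcal K_I$, as one sees by rounding their entries independently.

For any functions $f_I,g_I:[N]^I\to[0,A]$ and uniform $x\in[N]^k$, we have

$$\Big|\mathbb E_x\prod_I f_I(x_I)-\mathbb E_x\prod_I g_I(x_I)\Big|\le A^{d-1}\sum_I\|f_I-g_I\|.\tag{3.1}$$

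To see this, replace one factor at a time. When replacing factor $I$, fix the coordinates outside $I$. Every other set in $\mathcal I$ omits some element of $I$. Hence the product of the other factors, divided by $A^{d-1}$, belongs to $\mathcal K_I$.

*The labels are uniform in this norm.* Let $\nu_{I,a}(x_I)=A\cdot\mathbf 1[h(x_I)=a]$. Write $\phi_+=\max(\phi,0)$, and define

$$\Delta_{I,a}=\max_{\phi\in\mathcal K_I}\langle\nu_{I,a}-1,\phi_+\rangle,\qquad \Delta=\sum_{I,a}\big(\|\nu_{I,a}-1\|+\Delta_{I,a}\big).$$

All terms are nonnegative. The entries of $\nu=\nu_{I,a}$ are independent, lie in $[0,A]$, and have mean 1. Let $\chi$ be a vector of independent uniform signs. Then

$$\mathbb E\,\Delta_{I,a}\le2\,\mathbb E\max_{\phi\in\mathcal K_I}\langle\chi,(\nu\phi)_+\rangle\le2\,\mathbb E\max_{\phi\in\pm\mathcal F_I}\langle\chi,\nu\phi\rangle\le4A\sqrt{j/N}.$$

These are three standard bounds [20, Chapter 26]. The first is symmetrization. The second is the contraction lemma: applying a 1-Lipschitz map to each coordinate does not increase $\mathbb E\max_{t\in T}\sum_y\chi_yt_y$. We also used that a linear function on $\mathcal K_I$ is maximized in $\pm\mathcal F_I$. The third is Massart's bound

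$$\mathbb E\max_{t\in T}\sum_y\chi_yt_y\le\max_{t\in T}\Big(\sum_yt_y^2\Big)^{1/2}\sqrt{2\ln|T|},$$

applied with $\ln|T|\le2jN^{j-1}$.

The same argument without contraction gives $\mathbb E\|\nu-1\|\le4A\sqrt{j/N}$. Thus $\mathbb E\Delta\le8dA^2\sqrt{j/N}$. By Markov's inequality and the choice of $N$, we have $A^{d-1}\Delta\le\eta$ with probability at least $0.99$. Assume this from now on. Since $\pi(\sigma)=\mathbb E_x\prod_I\nu_{I,\sigma_I}(x_I)$, part (a) follows from (3.1).

*Bounded models.* Suppose that $0\le f\le\nu_{I,a}$. By the minimax theorem,

$$\min_{0\le g\le1}\|f-g\|=\max_{\phi\in\mathcal K_I}\ \min_{0\le g\le1}\langle f-g,\phi\rangle=\max_{\phi\in\mathcal K_I}\big(\langle f,\phi\rangle-\langle1,\phi_+\rangle\big)\le\Delta_{I,a}.\tag{3.2}$$

*Decoding a bid.* Bids below 1 win nothing. A bid on a shorter phrase can be replaced by bids on all its $j$-word extensions, because every query has $k$ words. So there is a set $P$ of $j$-word phrases such that $b$ wins a query $x$ exactly when some $x_I$ lies in $P$.

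Put $f_{I,a}=\nu_{I,a}\cdot\mathbf 1[x_I\notin P]$. Then

$$\pi_b(\sigma)=\mathbb E_x\prod_I\nu_{I,\sigma_I}(x_I)-\mathbb E_x\prod_If_{I,\sigma_I}(x_I).$$

By (3.2), there are $[0,1]$-valued functions $g_{I,a}$ with $\|f_{I,a}-g_{I,a}\|\le\Delta_{I,a}$. Draw $x$ uniformly from $[N]^k$. Form $U$ by omitting each keyword $(I,a)$ independently with probability $g_{I,a}(x_I)$. Then

$$\Pr[U\text{ wins }\sigma]=1-\mathbb E_x\prod_Ig_{I,\sigma_I}(x_I).$$

Two applications of (3.1) show that the last two expressions differ by at most $A^{d-1}\Delta\le\eta$. ∎

## 4. Bidding in the phrase language

We first prove the lower bounds, and then give the algorithms that match them.

**Theorem 4.1.** *Let $\beta<d$ be a constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees profit $V^*-\beta C^*$, even when all prices are equal.*

*Proof.* We may assume $\beta\ge1$. Take a $d$-uniform hypergraph on $[A]$ with $E\ge1$ edges and minimum vertex cover size $\tau$. Fix a small $\epsilon>0$, and build a partite instance with two kinds of base queries.

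- Each edge, listed in an arbitrary order, is a base query of value 1 and cost $\epsilon/E$.
- Each vertex $a$ gives the base query $(a,\dots,a)$, of value 0 and cost 1.

Apply Lift with $\eta=\epsilon/(A+2E)$, and assume the conclusions of Lemma 3.1. Let $W$ be the total value of all queries. Define the *loss* of a bid as $W-V(b)+C(b)$.

For any keyword set $U$, the vertices whose queries are won cover all edges that are won. Adding one vertex for each lost edge gives a vertex cover. So the number of vertex queries won plus the number of edge queries lost is at least $\tau$. By parts (a) and (c), every bid has loss at least

$$\tau-(A+2E)\eta\ge(1-\epsilon)\tau.$$

Now take all keywords $(I,a)$ with $a$ in a minimum cover. By parts (a) and (b), some bid has value $W$ and cost at most $C_0=(1+\epsilon)^2\tau$. Hence $V^*-C^*\ge W-C_0$. As $V^*\le W$, this gives $C^*\le C_0$, and therefore

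$$V^*-\beta C^*\ge W-\beta C_0.$$

The assumed algorithm thus has expected loss at most $\beta C_0$. By Markov's inequality, the best of $O(1/\epsilon)$ runs has loss at most $\beta(1+\epsilon)^3\tau$ with probability at least $0.9$. This loss determines $\tau$ within a factor $\beta(1+\epsilon)^3/(1-\epsilon)$. For small $\epsilon$ the factor is below $d$, and Fact 2.2 applies. ∎

### 4.1 Hardness under a Large Return

Theorem 4.1 leaves open the possibility of giving up most of the value in exchange for a much smaller cost. The next lemma limits this.

**Lemma 4.2.** *Let $d\ge3$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm distinguishes the following cases, for instances with unit prices and total value at most $1+\epsilon$.*

- *Yes: some bid has $V(b)\ge1-\epsilon$ and $C(b)\le1/\Gamma+\epsilon$.*
- *No: every bid has profit at most $\epsilon$.*

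*Proof.* We construct partite instances of total value 1 and total cost 1 that have this gap with $\epsilon/2$ in place of $\epsilon$. Lemma 3.1 with $\eta=\epsilon/2$ then completes the proof.

*Two distributions.* Put

$$\mu=\frac1{d+1-m},\qquad p=\frac{m-1}{(d-1)(d+1-m)}.$$

Define distributions $\mathcal V$ and $\mathcal C$ on $\{0,1\}^{\mathcal I}$ as follows.

- Under $\mathcal V$, take the all-ones vector with probability $p$, and otherwise a uniform vector with a single 1.
- Under $\mathcal C$, take a uniform vector with $m$ ones with probability $1/\Gamma$, and otherwise the zero vector.

Under both distributions, each bit has mean $\mu$ and each product of two distinct bits has mean $p$. Indeed,

$$p+\frac{1-p}d=\mu=\frac{m}{\Gamma d},\qquad \frac{m(m-1)}{\Gamma d(d-1)}=p.$$

However, the probability of a nonzero vector is 1 under $\mathcal V$ and $1/\Gamma$ under $\mathcal C$.

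*The instance.* Take a unique game from Fact 2.1 and a rational $\gamma\in(0,1)$. The keywords of each class $I$ are the pairs $(v,x)$, where $v$ is a right vertex and $x\in\{0,1\}^R$. Given $\mathcal D\in\{\mathcal V,\mathcal C\}$, draw a base query in four steps.

1. Draw a left vertex $u$ from its marginal distribution. Draw independent edges $e_I=(u,v_I)$, one for each $I\in\mathcal I$, conditioned on $u$.
2. Draw a matrix with rows $x^I\in\{0,1\}^R$ whose $R$ columns are independent samples from $\mathcal D$.
3. Independently keep each entry with probability $\gamma^2$, and otherwise replace it by a fresh bit of mean $\mu$.
4. Output $\sigma$ with $\sigma_I=(v_I,x^I\circ\psi_{e_I})$, where $(x\circ\psi)_l=x_{\psi(l)}$.

Let $V(\sigma)$ and $C(\sigma)$ be the probabilities of $\sigma$ under $\mathcal V$ and $\mathcal C$ respectively. They are computable in polynomial time. By step 3 they have the same support, which we take as the set of base queries.

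*Completeness.* Suppose that a labeling $\ell$ has value at least $1-\zeta$. In every class, choose the keywords $(v,x)$ with $x_{\ell(v)}=1$. Except with probability $d(\zeta+1-\gamma^2)$, all $d$ edges are satisfied and step 3 keeps all of column $\ell(u)$. In that case the query is won exactly when this column is nonzero. Fix $\gamma$ with $d(1-\gamma^2)\le\epsilon/4$, and require $d\zeta\le\epsilon/4$. This gives the Yes case.

*Soundness.* Give $\{0,1\}^R$ the product measure with mean $\mu$. Let $T_\gamma$ be the noise operator that keeps each bit with probability $\gamma$ and otherwise resamples it. Write

$$\partial_lF=F|_{x_l=1}-F|_{x_l=0},\qquad J_l(F)=\|\partial_lT_\gamma F\|_2^2.$$

For $F$ with values in $[0,1]$, the Fourier expansion gives

$$\sum_lJ_l(F)=\frac{\sum_S|S|\gamma^{2|S|}\hat F(S)^2}{\mu(1-\mu)}\le\Lambda:=\frac1{\mu(1-\mu)(1-\gamma^2)}.$$

Since $\mu\le1/2$, the hypercontractive inequality [17, Chapter 10] gives $\|T_\gamma H\|_r\le\|H\|_2$ whenever $r>2$ and $\gamma\le(r-1)^{-1/2}\mu^{1/2-1/r}$. This condition holds with $r=2+\delta$ for some $\delta\in(0,1]$ that depends only on $\gamma$ and $\mu$. The function $\partial_lT_{\gamma^2}F=\gamma T_\gamma\partial_lT_\gamma F$ takes values in $[-1,1]$. Hence

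$$\sum_l\mathbb E|\partial_lT_{\gamma^2}F|^3\le\sum_lJ_l(F)^{1+\delta/2}\le\Lambda\max_lJ_l(F)^{\delta/2}.\tag{4.1}$$

Suppose that the game has value at most $\zeta$, and fix a keyword set $U$. Let $F_{I,v}(x)$ indicate that the keyword $(v,x)$ of class $I$ is not in $U$. Let $F_{I,u}(x)$ be the average of $F_{I,v}(x\circ\psi_e)$ over a random edge $e=(u,v)$ at $u$.

We first claim that, for each $I$,

$$\mathbb E_u\max_lJ_l(F_{I,u})\le\Lambda\zeta.\tag{4.2}$$

Label each $u$ by a maximizing coordinate. Label each $v$ at random, giving it label $l$ with probability at least $J_l(F_{I,v})/\Lambda$. By convexity,

$$J_l(F_{I,u})\le\mathbb E_{e=(u,v)}J_{\psi_e^{-1}(l)}(F_{I,v}).$$

So the expected value of this labeling is at least the left side of (4.2) divided by $\Lambda$. This proves the claim.

Now fix $u$ and put $G_I=T_{\gamma^2}F_{I,u}$. Given $u$, the probability that $U$ loses the query is $\mathbb E\prod_IG_I(x^I)$, where the matrix is the one drawn in step 2. Change its columns from $\mathcal V$ to $\mathcal C$ one at a time. At every stage, each row has the product distribution with mean $\mu$.

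When changing column $l$, write

$$G_I=G_I|_{x_l=0}+x^I_l\,\partial_lG_I$$

and expand the product. The coefficients are independent of column $l$ and have absolute value at most 1. Terms with at most two derivatives keep their expectation, because the first two moments of $\mathcal V$ and $\mathcal C$ agree. By the inequality of arithmetic and geometric means, each other term changes by at most $\sum_I\mathbb E|\partial_lG_I|^3$.

Sum over the terms and over $l$, and average over $u$. By (4.1), (4.2) and Jensen's inequality, the value and the cost of $U$ differ by at most

$$2^dd\,\Lambda(\Lambda\zeta)^{\delta/2}.$$

This is at most $\epsilon/2$ when $\zeta$ is small enough. ∎

**Theorem 4.3.** *Let $d\ge3$, and fix $\rho$ with $1\le\rho<\Gamma$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, profit has no polynomial-time constant-factor approximation on instances with return at least $\rho$, even when all prices are equal.*

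*Proof.* In the Yes case of Lemma 4.2, we have $V^*-C^*\ge1-1/\Gamma-2\epsilon$ and $V^*\le1+\epsilon$. For small $\epsilon$ it follows that

$$\frac{C^*}{V^*}\le1-\frac{1-1/\Gamma-2\epsilon}{1+\epsilon}\le\frac1\rho.$$

So the algorithm's guarantee applies, and its expected profit exceeds $2\epsilon$ if $\epsilon$ is small enough. Profit is at most $1+\epsilon$. Hence a constant number of runs finds a bid of profit greater than $\epsilon$ with probability at least $0.9$. In the No case there is no such bid. ∎

### 4.2 An Approximation for Arbitrary Prices

Introduce a variable $z_{s,p}$ for each phrase $s$ contained in a query and each price $p$ in the instance. It indicates that some subphrase of $s$ carries a bid of at least $p$. A variable $y_q$ indicates that $q$ is won. Every bid satisfies the following constraints, and so do the expectations for a random bid:

$$\begin{aligned}
&z_{s,p}\le z_{s',p'}&&\text{for } s\subseteq s',\ p\ge p',\\
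&z_{s,c(q)}\le y_q&&\text{for } s\in M(q),\\
&y_q\le\textstyle\sum_{s\in M(q)}z_{s,c(q)}&&\text{for } q\in Q,\\
&0\le y_q,\ z_{s,p}\le1.
\end{aligned}\tag{4.3}$$

**Rounding.** For $\theta\in(0,1]$, let $b_\theta(s)$ be the largest $p$ with $z_{s,p}\ge\theta$, or 0 if there is none. By the first constraint, $b_\theta$ wins $q$ exactly when $\theta\le\theta_q:=\max_{s\in M(q)}z_{s,c(q)}$. The next two constraints give

$$y_q/d\le\theta_q\le y_q.\tag{4.4}$$

**Theorem 4.4.** *For arbitrary prices, a deterministic polynomial-time algorithm achieves profit at least $V^*-dC^*$. On instances with return at least $\rho>d$, it is a $\frac{\rho-d}{\rho-1}$-approximation.*

*Proof.* Maximize $\sum_qy_q(V(q)-dC(q))$ subject to (4.3). The optimum is at least $V^*-dC^*$.

For $\theta$ uniform in $(0,1/d]$, query $q$ is won with probability $\min(1,d\theta_q)$. By (4.4), this lies between $y_q$ and $dy_q$. So the expected profit is at least the optimum of the program. There are polynomially many distinct bids $b_\theta$, and we return the best one.

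Finally, $(V^*-dC^*)/(V^*-C^*)$ increases with $V^*/C^*$, which gives the stated ratio. ∎

For two-word queries and return 4, this gives ratio $2/3$, compared with $1/6$ in [5].

### 4.3 The Sharp Threshold for Equal Prices

We now show that the constant $1/4$ in Theorem 4.3 is asymptotically correct when all prices are equal. In this case a bid is just a set of phrases.

Order each $M(q)$ arbitrarily. Our relaxation has three kinds of vectors:

- $u_s$ represents the event that some subphrase of $s$ is chosen;
- $z_q$ represents the event that $q$ is won;
- $w_{q,s}$, for $s\in M(q)$, represents the event that $s$ is the first member of $M(q)$ with a chosen subphrase.

Write $x_s=\|u_s\|^2$, $y_q=\|z_q\|^2$ and $e_{q,s}=\|w_{q,s}\|^2$, with Euclidean norms. The constraints are

$$\begin{aligned}
&\langle u_s,z_q\rangle=x_s&&\text{for phrases } s\subseteq q,\\
&\langle w_{q,s},u_s\rangle=e_{q,s}&&\text{for } s\in M(q),\\
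&\langle w_{q,s'},u_s\rangle=\langle w_{q,s'},w_{q,s}\rangle=0&&\text{for } s<s'\text{ in }M(q),\\
&\textstyle\sum_{s\in M(q)}e_{q,s}=y_q\le1&&\text{for } q\in Q.
\end{aligned}\tag{4.5}$$

Any random bid gives a solution, by viewing the indicators of these events as vectors in $L^2$. By Cauchy–Schwarz, $e_{q,s}\le x_s$, and $x_s\le y_q$ for $s\subseteq q$. As usual, we ignore the arbitrarily small numerical error in solving a semidefinite program.

**Lemma 4.5.** *For every $\epsilon>0$, the following holds for all sufficiently large $d$, with $K=(1/4+\epsilon)d$. Given $\alpha\in(0,1]$ and a solution of (4.5), one can sample a bid in expected polynomial time such that, for every $q$,*

$$\alpha(1-\alpha)y_q\le\Pr[q\text{ is won}]\le\alpha Ky_q.$$

*Proof.* Fix a large integer $L$ depending on $\epsilon$. All $o(\cdot)$ terms refer to $d\to\infty$ with $L$ fixed, and are uniform over instances. Let $\bar\Phi$ be the upper tail of the standard normal distribution. Put $t_0=\sqrt{2\ln d}$. For $i\in[L]$, put $t_i=t_0\sqrt{L/i}$ and $\nu_i=\bar\Phi(t_i)$.

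We use three kinds of random trials. Each trial chooses a set of phrases and has a *rate*.

1. For each $i\in[L]$, a *Gaussian trial* has rate $1/(L\nu_i)$. It draws a standard Gaussian vector $g$ and an independent uniform $\theta\in(0,1]$. It chooses the $j$-word phrases $s$ with $x_s\ge\theta$ and $G_s:=\langle g,u_s\rangle/\sqrt{x_s}\ge t_i$.
2. For each $j$-word phrase $s$, a *singleton trial* has rate $2x_s/L$ and chooses only $s$.
3. A *threshold trial* has rate 1. It draws a uniform $\theta\in(0,1]$ and chooses all phrases with $x_s\ge\theta$.

Let $\lambda_q$ be the sum, over all trials, of the rate times the probability of winning $q$. We will show that

$$(1-o(1))y_q\le\lambda_q\le\Big(\frac14+\frac4L+o(1)\Big)dy_q.\tag{4.6}$$

If $y_q=0$, then $\lambda_q=0$. If $|q|<j$, then $M(q)=\{q\}$ and $x_q=y_q$. Only the threshold trial can win such a query, so $\lambda_q=y_q$.

Assume now that $y_q>0$ and $|q|\ge j$. Let $p_i$ be the probability that Gaussian trial $i$ wins $q$. The sums below range over $s\in M(q)$ with $x_s>0$, and we abbreviate $e_{q,s}$ to $e_s$.

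*Lower bound.* Fix $i$ and $\theta$. Consider the phrases $s$ with $x_s\ge\theta$ and $e_s/x_s\ge(i+1)/L$. For each of them, put $\xi_s=\langle g,w_{q,s}\rangle/\sqrt{e_s}$. Let $\mathcal E_s$ be the event that $G_s\ge t_i$ and $\xi_s\ge t_0$.

The correlation of $\xi_s$ and $G_s$ is $\sqrt{e_s/x_s}$. Thus $G_s\ge t_i$ implies

$$\xi_s\ge t_0\sqrt{1+1/L}-|Z|,$$

for a standard normal $Z$ independent of $G_s$. It follows that $\Pr[\mathcal E_s]\ge(1-o(1))\nu_i$.

For $s'>s$, the variable $\xi_{s'}$ is independent of $\mathcal E_s$, by the orthogonality constraints. So, given $\mathcal E_s$, some later $\mathcal E_{s'}$ occurs with probability at most $d\bar\Phi(t_0)=o(1)$. The events "$\mathcal E_s$ occurs and no later one does" are disjoint, and each of them wins $q$. Averaging over $\theta$ gives

$$p_i/\nu_i\ge(1-o(1))\sum_sx_s\,\mathbf 1[e_s/x_s\ge(i+1)/L].$$

Each $s$ is counted for at least $Le_s/x_s-2$ values of $i$. The singleton trials add $\sum_s2x_s/L$. Hence $\lambda_q\ge(1-o(1))\sum_se_s=(1-o(1))y_q$.

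*Upper bound.* Put $H=\langle g,z_q\rangle/\sqrt{y_q}$ and $\kappa_s=x_s/y_q\le1$. The correlation of $H$ and $G_s$ is $\sqrt{\kappa_s}$.

Fix $i$, and let $t'=t_i\sqrt{1-(i-1)/L}$. Then $t'^2=t_i^2-t_0^2+t_i^2/L$. Since $\nu_i=\Omega(e^{-t_i^2/2}/t_i)$, we get

$$\Pr[H\ge t']\le e^{-t'^2/2}=d\,e^{-t_i^2/2}e^{-t_i^2/(2L)}=o(d\nu_i).$$

Suppose that $\kappa_s\ge1-(i-2)/L$. Then $t_i\sqrt{\kappa_s}-t'\ge t_i/(2L)$, which tends to infinity. For such $s$ we therefore have $\Pr[H<t'\mid G_s\ge t_i]=o(1)$.

The trial can win $q$ only if $\theta\le y_q$. Separating the cases $H\ge t'$ and $H<t'$, we obtain

$$\begin{aligned}
p_i&\le y_q\Pr[H\ge t']+\sum_sx_s\Pr[G_s\ge t_i,\ H<t']\\
&\le\nu_iy_q\Big(o(d)+\sum_s\kappa_s\,\mathbf 1[\kappa_s<1-(i-2)/L]\Big).
\end{aligned}$$

Each $s$ is counted for at most $L(1-\kappa_s)+2$ values of $i$. Since $\kappa_s(1-\kappa_s)\le1/4$, the Gaussian trials contribute at most $(1/4+2/L+o(1))dy_q$ to $\lambda_q$. The singleton trials contribute at most $2dy_q/L$, and the threshold trial at most $y_q$. This proves (4.6).

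*The bid.* Put $\lambda'_q=(1+1/L)\lambda_q$. If $L$ and then $d$ are large enough, (4.6) gives $y_q\le\lambda'_q\le Ky_q$.

Run each trial an independent Poisson number of times, with mean $\alpha(1+1/L)$ times its rate. Bid on every phrase that is chosen. Then $q$ is won with probability $1-e^{-\alpha\lambda'_q}$, which lies between $\alpha(1-\alpha)y_q$ and $\alpha Ky_q$. The rates of the Gaussian trials depend only on $d$ and $L$, so the expected running time is polynomial. ∎

**Theorem 4.6.** *Fix $\epsilon>0$ and let $d$ be sufficiently large. On instances with equal prices and return at least $(1/4+\epsilon)d$, profit has a randomized polynomial-time approximation whose ratio is a positive constant depending only on $\epsilon$.*

*Proof.* Let $\rho=(1/4+\epsilon)d$ and $K=(1/4+\epsilon/2)d$. Define $\alpha>0$ by $K/\rho=1-2\alpha$. Maximize $\sum_qy_q\big((1-\alpha)V(q)-KC(q)\big)$ subject to (4.5), and apply Lemma 4.5. The expected profit is at least

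$$\alpha\big((1-\alpha)V^*-KC^*\big)\ge\alpha^2V^*.\qquad∎$$

## 5. Budget Constraints

In the query language, two campaigns achieve $\mathrm{OPT}_B$ [5]. For the keyword language, [5] rules out ratios above $1-1/e$. The results of Section 4 determine the order of the best ratio in every phrase language.

**Theorem 5.1.** *Let $d\ge3$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time strategy achieves ratio $1/\Gamma+\epsilon$, even when all prices are equal. This remains true if the strategy is compared only with the best single bid of cost at most $B$.*

*Proof.* We may assume $\epsilon<1$. Apply Lemma 4.2 with error $\epsilon'=\epsilon/8$, and set $B=1/\Gamma+\epsilon'$. In the Yes case, a single bid within the budget has value at least $1-\epsilon'$. The strategy then has expected profit at least

$$(1/\Gamma+\epsilon)(1-\epsilon')-B\ge5\epsilon'.$$

Profit is at most $1+\epsilon'$. So, with probability at least $0.9$, a constant number of samples contains a bid of profit greater than $\epsilon'$. In the No case there is no such bid. ∎

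The bound therefore applies to a hard budget, to one budget-constrained campaign, and to any number of campaigns.

**Theorem 5.2.** *For arbitrary prices, a polynomial-time strategy that mixes two bids achieves value at least $\mathrm{OPT}_B/d$. For equal prices, any fixed $\epsilon>0$ and all sufficiently large $d$, a polynomial-time strategy achieves value at least $(4-\epsilon)\mathrm{OPT}_B/d$.*

*Proof.* Maximize $\sum_qy_qV(q)$ subject to (4.3) and $\sum_qy_qC(q)\le B$. The optimum is at least $\mathrm{OPT}_B$. By (4.4), the bid $b_\theta$ with $\theta$ uniform in $(0,1]$ has expected cost at most $B$ and expected value at least $\mathrm{OPT}_B/d$.

The best mixture of the bids $b_\theta$ is given by a linear program with two constraints besides nonnegativity. A basic optimal solution uses at most two bids.

For equal prices, use (4.5) in place of (4.3), and apply Lemma 4.5 with $\alpha=1/K$. The expected cost is at most $B$, and the expected value is at least $(1-1/K)\mathrm{OPT}_B/K$. For large $d$, we may take $K/d$ arbitrarily close to $1/4$. ∎

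## 6. Concluding Remarks

The path from the keyword language to the query language passes through problems much harder than either. The optimal coefficient $\binom kj$ is also symmetric in $j$ and $k-j$. By this measure, forbidding bids only on full-length queries is as costly as allowing bids only on single words.

Three questions remain. For arbitrary prices, we have located the return threshold only between $\Gamma$ and $d$, and we do not know whether varying prices raises it above $(1/4+o(1))d$. For equal prices, our result is sharp only as $d$ grows, and the exact threshold for small $d$ is not determined here. Finally, Theorem 5.2 meets the budget in expectation. We do not know whether the same ratios can be achieved against the best single bid under a hard budget.
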